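# Adaptive Control of Sparse Networks without an Initial Stabilizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive linear-quadratic control of a network of $p$ nodes whose wiring is unknown and has degree at most $s$. The noise is Gaussian, and the dynamics, the costs and the Riccati solution obey a known norm bound. No stabilizing feedback is given, and neither controllability nor incoherence is assumed. At any fixed confidence level, a policy based on input perturbations has regret per node
$$\exp\Big(O\big(s+\sqrt{s\log p}\,\big)\Big)+O\Big(\sqrt{n\,s\log(ep/s)}\Big)$$
over horizon $n$. We prove a lower bound of the same form for every policy when $n\ge s+\sqrt{s\log p}$, $p$ and the norm bound exceed absolute constants, the costs are identities, and there are $p$ inputs. Thus the second term is sharp up to a constant factor, and the first up to a constant in the exponent. For bounded degree, the cost of learning to stabilize is $\exp(\Theta(\sqrt{\log p}))$ per node.

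## 1 Introduction

Linear models of power grids, traffic systems and similar networks have many state variables, each of which interacts directly with only a few others. Their Linear-Quadratic (LQ) regulation is classical when the dynamics are known. When the interactions are unknown, the operator has to learn them while regulating the plant, possibly over a horizon $n$ much shorter than the dimension $p$.

For plants of fixed dimension, the dependence of the regret on $n$ is well understood. Optimistic policies attain a square-root rate up to logarithms [2]. Faradonbeh, Tewari and Michailidis [1] showed that a greedy regulator with perturbed inputs does so too; see also [3]. With $r$ inputs and a given stabilizer, the optimal long-run order is $\sqrt{r^2pn}$, up to logarithms [4]. Rates on fixed structured families were recently classified, with constants that depend on the family [5]. Large sparse networks are among the problems left open in [1].

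Existing results for sparse networks with unknown wiring start from a stabilized plant. Ibrahimi, Javanmard and Van Roy [6] obtain regret $p\sqrt n$, up to logarithms, by optimism. They require an initial stabilizer and incoherence conditions on the closed loops. Fattahi, Matni and Sojoudi [7] learn distributed controllers offline under related conditions.

However, in high dimension an initial stabilizer is a strong assumption. Procedures that find one by estimating the full matrix, such as [8], need at least $p$ steps, during which the state may grow geometrically. Chen and Hazan [9] proved that a cost exponential in $p$ is unavoidable for unstructured plants. Smaller costs are known when there are few unstable modes [10], or when the graph is known [11]. A network with unknown wiring and a positive fraction of unstable modes falls in neither case.

This study determines the regret for such networks, including the cost of stabilization. If the degree is $s$, then $O(s+\sqrt{s\log p})$ large random inputs suffice to compute a stabilizer. Ordinary perturbations then give the optimal long-run rate. Conversely, no policy avoids a cost per node that is exponential in $s+\sqrt{s\log p}$. For bounded degree this cost is smaller than every power of $p$ and larger than every power of $\log p$. To our knowledge, both bounds on this cost are new. The main step in the lower bound shows that the unpredictable part of the state keeps doubling in scale at most nodes until a fixed fraction of the edges has been learned.

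Section 2 formulates the problem. Section 3 relates the regret to the input energy and shows how large perturbations yield a stabilizer. Section 4 presents the regulator, and Subsection 4.1 the lower bound. Proofs are in the appendix.

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line. They depend only on the bound $\kappa$ below, and in the lower bounds they are absolute.

## 2 Problem Formulation

Starting from $x(0)=0$, the state $x(t)\in\mathbb R^p$ evolves as
$$x(t+1)=Ax(t)+Bu(t)+w(t+1),$$
where $u(t)\in\mathbb R^r$, $r\le p$, and the $w(t)$ are independent $N(0,I_p)$. Put $\theta=[A,B]$ and $z(t)=[x(t)',u(t)']'$. The cost at time $t$ is $x(t)'Qx(t)+u(t)'Ru(t)$, with known $Q,R$. An adaptive policy chooses $u(t)$ from $x(0),\dots,x(t)$ and an independent random seed.

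For stabilizable $\theta$, let $K=K(\theta)$ be the positive definite solution of the Riccati equation, and let
$$L_\star=L(\theta)=-(R+B'KB)^{-1}B'KA,\qquad D=A+BL_\star .$$
We use the standard identities
$$K=Q+L_\star'RL_\star+D'KD=Q+A'KD,\qquad RL_\star+B'KD=0.\tag{1}$$

**Assumption 1.** Integers $1\le s\le d\le p$ and a number $\kappa\ge2$ are known, and $I\preceq Q,R\preceq\kappa I$. The plant belongs to the set $\Theta(s,d,\kappa)$ of stabilizable $\theta$ such that:

- each of $A,B$ has at most $s$ nonzero entries per row and $d$ per column;
- $\|A\|,\|B\|,\|K(\theta)\|\le\kappa$.

The positions of the nonzero entries are unknown. The plant may have $p$ unstable modes, or it may be uncontrollable. By (1),
$$\|L_\star\|\le\sqrt\kappa,\qquad \|D^t\|\le\sqrt\kappa\,\rho^t,\qquad \rho=\sqrt{1-1/\kappa}.\tag{2}$$

As in [1], the regret $\mathcal R_n$ is the total cost of the policy over $0\le t<n$, minus that of the feedback $L_\star$ under the same noise. The trajectory of the latter is denoted by $x^\star,u^\star$. The rates involve two quantities,
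$$\tau=s+\sqrt{s\log p},\qquad \nu=s\log(ep/s),$$
which satisfy $\log p\le\nu\le\tau^2$. Throughout, $0<\delta\le1/2$.

**Problem 1 (Stabilization).** How much energy
$$\mathcal W_T=\sum_{t=1}^T\big(\|x(t)\|^2+\|u(t-1)\|^2\big)$$
must be spent before the network is under control?

**Problem 2 (Regulation).** What is the smallest regret that can be guaranteed over $\Theta(s,d,\kappa)$ with a given probability?

## 3 General Input Perturbations

### 3.1 Regret Bound

For an arbitrary policy, let $\zeta(t)=u(t)-L_\star x(t)$ and $\mathcal E_n=\sum_{t<n}\|\zeta(t)\|^2$. The following is a version of the regret decompositions of [1, 12] in which the dimension is explicit.

**Lemma 1.** For every policy and every $n$, with probability at least $1-\delta$,
$$c\,\mathcal E_n-C\big(p+\log\delta^{-1}\big)\le\mathcal R_n\le C\,\mathcal E_n+C\big(p+\log\delta^{-1}\big).$$

### 3.2 Identification Bound

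Given data on a set of times $J$, estimate row $i$ of $\theta$ by
$$\tilde\theta_i\in\arg\min\Big\{\sum_{t\in J}\big(x_i(t+1)-\vartheta'z(t)\big)^2:\ \vartheta\text{ has at most }2s\text{ nonzero entries},\ \|\vartheta\|\le2\kappa\Big\}.\tag{3}$$

The initial experiment applies independent inputs
$$u(t)\sim N(0,e^{2T}I_r),\qquad 0\le t<T.\tag{4}$$
Let $[\tilde A,\tilde B]$ be the resulting estimate (3). Let $\hat G_j$ be $\tilde A^j\tilde B$ with all entries of magnitude at most $e^{-T/4}$ set to zero.

**Theorem 1.** For every integer $h\ge1$ and every $\epsilon>0$ there is $C_0=C_0(\kappa,h,\epsilon)$ with the following property. Under Assumption 1, if
$$T\ge C_0\Big(\tau+\log d+\sqrt{\log\delta^{-1}}\Big),\tag{5}$$
then with probability at least $1-\delta/4$,
$$\max_{0\le j\le h}\|\hat G_j-A^jB\|\le\epsilon,\qquad \mathcal W_T\le p\,e^{CT}.$$

To interpret (5), recall from compressed sensing that a measurement of amplitude $a$ carries about $\log a$ bits [13]. A node needs about $s\log p$ bits to locate its parents, and at least $s$ measurements to find their weights. Meanwhile the state can grow by a factor $e^{CT}$. Balancing $\log a$ against $T$ gives $T\asymp\tau$.

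Theorem 1 does not assert that $\tilde A$ is close to $A$, since the inputs may never reach some directions. We therefore construct a stabilizer from the Markov parameters $A^jB$ alone. LQ design from Markov parameters is classical [14]; here we need a guarantee that is free of the dimension.

Fix $M_0=I_r$. For $r\times r$ matrices $M_1,\dots,M_h$, put $\hat N_j=\sum_{i<j}\hat G_{j-1-i}M_i$. Choose these matrices to minimize the trace of
$$\hat J(M)=\sum_{j=1}^h\big(\hat N_j'Q\hat N_j+M_j'RM_j\big)+\kappa\,\hat N_{h+1}'\hat N_{h+1}.$$
Then choose
$$L_0\in\arg\min_{\|L\|\le\sqrt\kappa}\ \max_{1\le j\le h}\|M_j-L\hat N_j\|.\tag{6}$$
The first problem computes the best response to an input impulse, and the second fits a static gain to it. Both are convex.

**Theorem 2.** There are $h$ and $\epsilon_0>0$, depending only on $\kappa$, with the following property. Under Assumption 1, if $\|\hat G_j-A^jB\|\le\epsilon_0$ for $0\le j\le h$, then $\sum_{t\ge0}\|(A+BL_0)^t\|\le C$.

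## 4 Perturbed Greedy Regulator

The regulator below follows the episodic design of [1]. Its perturbations become rarer over time, while keeping unit variance so that the regression stays well conditioned.

Take $h,\epsilon_0$ from Theorem 2, and $\epsilon_1=\epsilon_1(\kappa)$ from Lemma 2 in the appendix. Let $T$ be the smallest integer satisfying (5), with $C_0=C_0(\kappa)$ sufficiently large. Put
$$\nu_\delta=\nu+\log\delta^{-1},\qquad n_m=2^m\lceil e^{2T}\rceil,\qquad \ell_m=\big\lceil\sqrt{n_m\nu_\delta}\,\big\rceil .$$

**Algorithm 1.** Apply the inputs (4) and compute $L_0$ by (6). Then run epochs $m=0,1,\dots$ of lengths $n_m$, as follows.

1. For $2\ell_m$ steps apply $u(t)=L_0x(t)+v(t)$, with independent $v(t)\sim N(0,I_r)$.
2. Compute $\tilde\theta$ by (3) from the last $\ell_m$ of these steps. Obtain $\theta^\circ$ from $\tilde\theta$ by setting entries of magnitude at most $\epsilon_1/(4d)$ to zero.
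3. Let $\hat\theta_m$ be the Frobenius projection of $\tilde\theta$ on $\{\vartheta:\|\vartheta-\theta^\circ\|\le\epsilon_1\}$.
4. For the rest of the epoch apply $u(t)=L(\hat\theta_m)x(t)$. If $\hat\theta_m$ is not stabilizable, use $L_0$.

**Theorem 3.** Under Assumption 1, for every $n$, Algorithm 1 satisfies
$$\mathcal R_n\le Cp\left[d^{\,C}\exp\Big(C\tau+C\sqrt{\log\delta^{-1}}\Big)+\sqrt{n\nu_\delta}\right]$$
with probability at least $1-\delta$. On the same event, if $n\ge T+n_0$, the estimate $\hat\theta$ of the last completed epoch satisfies $\|\hat\theta-\theta\|_F^2\le Cp\sqrt{\nu_\delta/n}$.

The algorithm does not use the horizon. For fixed $\delta$, if $s=o(\log p)$ and $d=p^{o(1)}$, the regret per node and per step tends to zero at horizons $n=p^{o(1)}$. With $s=O(\log p)$ and no restriction on the columns, the initial cost is still polynomial in $p$. The search over supports in (3) takes $p^{O(s)}$ small convex problems, so the computation is polynomial for fixed $s$.

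### 4.1 Limits for Arbitrary Policies

The next result shows that both terms are necessary, even for policies that know the horizon.

**Theorem 4.** There are absolute constants $c>0$, $\kappa_0$ and $p_0$ with the following property. Let $r=p\ge p_0$, $Q=R=I$, $1\le s\le p$ and $n\ge\tau$. For every adaptive policy there is $\theta\in\Theta(s,s,\kappa_0)$ such that
$$\mathbb P_\theta\Big(\mathcal R_n\ge cp\big[e^{c\tau}+\sqrt{n\nu}\,\big]\Big)\ge\frac34 .$$

Let $\mathcal R_n^\star$ be the minimax median regret: the infimum of the numbers $b$ for which some policy has $\mathbb P_\theta(\mathcal R_n\le b)\ge1/2$ for all $\theta\in\Theta(s,d,\kappa)$. Theorems 3 and 4 give the following.

**Corollary 1.** In the setting of Theorem 4, let $\kappa\ge\kappa_0$ and $s\le d\le\min\{p,e^\tau\}$. Then
$$c\Big[e^{c(s+\sqrt{s\log p})}+\sqrt{ns\log(ep/s)}\Big]\le\frac{\mathcal R_n^\star}{p}\le C\Big[e^{C(s+\sqrt{s\log p})}+\sqrt{ns\log(ep/s)}\Big].$$

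At $s=p$, the two terms reduce to the exponential cost of [9] and the order $p^{3/2}\sqrt n$ of [4]. At $s=1$, the proof shows that the first term already arises when $A=2I$ is known and only the assignment of actuators to nodes is unknown.

## 5 Concluding Remarks

We showed that a short burst of large perturbations stabilizes a sparse network with unknown wiring (Theorems 1 and 2), and that a perturbed greedy regulator then learns to control it (Theorem 3). Under the conditions of Corollary 1, its long-run regret is optimal up to a constant factor, and its initial cost up to a constant in the exponent.

The exact constant in that exponent remains open, as does the right dependence on $d$ in networks with large hubs. It would also be of interest to reach the same initial cost in time polynomial in both $p$ and $s$, and to treat heavy-tailed noise and partial observations.

## Appendix A. Proofs

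We freely use the inequalities of Hoeffding, McDiarmid, Hanson–Wright, Anderson and Fano. We also use the Schur test: a matrix with entries bounded by $b$, and with at most $d_1$ nonzero entries per row and $d_2$ per column, has norm at most $b\sqrt{d_1d_2}$.

### A.1 Proof of Lemma 1

Put $\tilde x=x-x^\star$ and $\tilde u=u-u^\star=L_\star\tilde x+\zeta$. Then $\tilde x(t+1)=D\tilde x(t)+B\zeta(t)$. By (2) and Young's convolution inequality,
$$\sum_{t\le n}\|\tilde x(t)\|^2+\sum_{t<n}\|\tilde u(t)\|^2\le C\mathcal E_n.\tag{7}$$
Hence $\mathcal D=\sum_{t<n}(\tilde x'Q\tilde x+\tilde u'R\tilde u)$ lies between $c\mathcal E_n$ and $C\mathcal E_n$. By (1),
$$\tilde x(t)'Qx^\star(t)+\tilde u(t)'Ru^\star(t)=\tilde x(t)'Kx^\star(t)-\tilde x(t+1)'K\big(x^\star(t+1)-w(t+1)\big).$$
Summing gives
$$\mathcal R_n=\mathcal D-2\tilde x(n)'Kx^\star(n)+2\sum_{t=1}^n\tilde x(t)'Kw(t).$$

The middle term is at most $\mathcal D/4+C\|x^\star(n)\|^2$ in magnitude. Since $x^\star(n)$ is centered Gaussian with covariance at most $CI$, we have $\|x^\star(n)\|^2\le C(p+\log\delta^{-1})$ with probability $1-\delta/2$.

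The vector $\tilde x(t)$ is determined before $w(t)$. For $\lambda>0$, the exponential martingale therefore gives, with probability $1-\delta/2$,
$$\Big|\sum_t\tilde x(t)'Kw(t)\Big|\le\frac{\lambda\kappa^2}2\sum_t\|\tilde x(t)\|^2+\frac{\log(4/\delta)}\lambda .$$
Choose $\lambda=\lambda(\kappa)$ so that the first term is at most $\mathcal D/8$. ∎

### A.2 Proof of Theorem 1

Under (4), each coordinate of $x(t)$, $t\le T$, and of $u(t)$, $t<T$, is centered Gaussian with variance at most $e^{2T}\kappa^{2T+2}$. Put $Z=Te^T\kappa^{T+1}$. Outside an event of probability $6pTe^{-T^2/2}\le\delta/8$, all these coordinates are bounded by $Z$, and all noise coordinates by $T$. We work on this event. It gives $\mathcal W_T\le pe^{CT}$.

Let $\phi_i=\tilde\theta_i-\theta_i$. The true row is feasible in (3), so $\sum_t(\phi_i'z(t))^2\le4\sum_tw_i(t+1)^2$. Thus
$$|\phi_i'z(t)|\le2T^{3/2}\qquad(0\le t<T).\tag{8}$$

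For $\phi=(\phi_x,\phi_u)$ define
$$|\phi|_h^2=\|\phi_u\|^2+\sum_{j<h}\|\phi_x'A^jB\|^2 .$$
Let $\Phi$ be the set of vectors with at most $4s$ nonzero entries, norm at most $4\kappa$, and $|\phi|_h>e^{-T/2}$. We show that no element of $\Phi$ satisfies (8).

On each support, take a grid of cubes of side $1/(4sZ)$, and choose a point of $\Phi$ in each cube that meets $\Phi$. This net has at most $\exp(Cs(\log p+T))$ points. If some element of $\Phi$ satisfies (8), then some net point $\phi$ satisfies $|\phi'z(t)|\le3T^{3/2}$ for all $t<T$.

Fix a net point, and consider the times $t_l=l(h+1)-1<T$. Given all the noise and the inputs before time $t_l-h$, the variable $\phi'z(t_l)$ is Gaussian with variance $e^{2T}|\phi|_h^2>e^T$. It has magnitude at most $3T^{3/2}$ with conditional probability at most $e^{-T/4}$. This happens at all the times $t_l$ with probability at most $\exp(-T^2/(8h+8))$. (This is a small-ball argument, as in [15].) By (5), the union over the net has probability at most $\delta/8$. Outside it, $|\phi_i|_h\le e^{-T/2}$ for every $i$.

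For $j\le h$,
$$\tilde A^j\tilde B-A^jB=\tilde A^j(\tilde B-B)+\sum_{l<j}\tilde A^{j-1-l}(\tilde A-A)A^lB .$$
The rows of $\tilde A$ have $\ell_1$ norm at most $2\kappa\sqrt{2s}$. So every entry of the difference is at most $(h+1)(2\kappa\sqrt{2s})^he^{-T/2}\le e^{-T/4}$ in magnitude.

After thresholding, the error has entries at most $2e^{-T/4}$ and vanishes off the support of $A^jB$. That support has at most $d^{h+1}$ entries in each row and column. Hence $\|\hat G_j-A^jB\|\le2d^{h+1}e^{-T/4}\le\epsilon$. ∎

### A.3 Proof of Theorem 2

We begin with a small-gain fact. If $\Lambda=L-L_\star$ has bounded norm, then
$$\sum_{j\ge0}\|\Lambda D^jB\|\le\tfrac12\quad\Longrightarrow\quad\sum_{t\ge0}\|(A+BL)^t\|\le C.\tag{9}$$
Indeed, $F=A+BL$ satisfies $F^t=D^t+\sum_{j<t}D^{t-1-j}B\Lambda F^j$. Multiplying by $\Lambda$ and summing over $t\le t_0$ gives $\sum_{t\le t_0}\|\Lambda F^t\|\le2\sum_t\|\Lambda D^t\|\le C$ for every $t_0$. Substituting this back proves (9).

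Below, $C_h$ may depend on $h$, whereas $C$ does not. Define $N_j$ and $J(M)$ like $\hat N_j$ and $\hat J(M)$, using the true Markov parameters. Then $N_1=B$ and
$$N_{j+1}=DN_j+BE_j,\qquad E_j=M_j-L_\star N_j .$$
Completing squares gives
$$J(M)=B'KB+\sum_{j=1}^hE_j'(R+B'KB)E_j+N_{h+1}'(\kappa I-K)N_{h+1}.\tag{10}$$

The choice $M_j^\star=L_\star D^{j-1}B$ has $E_j=0$, so $J(M^\star)\preceq B'KB+C\rho^{2h}I$. The computed $M$ solves a linear least squares problem with several right-hand sides, so it minimizes $\hat J$ in the semidefinite order. In particular $\hat J(M)\preceq\hat J(M^\star)$. For $\epsilon_0\le1$, this gives
$$\|M_j\|\le C_h,\qquad\|\hat N_j-N_j\|\le C_h\epsilon_0,\qquad J(M)\preceq J(M^\star)+C_h\epsilon_0I .$$

Choose $\epsilon_0$ with $C_h\epsilon_0\le\rho^{2h}$. By (10), $\|E_j\|\le C\rho^h$, and therefore $\|N_j-D^{j-1}B\|\le C\rho^h$. Moreover, $L_\star$ is feasible in (6) with value at most $C\rho^h$. So $\Lambda=L_0-L_\star$ satisfies $\|\Lambda\hat N_j\|\le C\rho^h$, and hence $\|\Lambda D^{j-1}B\|\le C\rho^h$, for $1\le j\le h$. Using (2) for the remaining terms,
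$$\sum_{j\ge0}\|\Lambda D^jB\|\le Ch\rho^h .$$
Choose $h$ to make this at most $1/2$, and apply (9). ∎

### A.4 Proof of Theorem 3

We first record a perturbation bound of the kind proved in [3, 4].

**Lemma 2.** There is $\epsilon_1=\epsilon_1(\kappa)>0$ such that, if $\|\hat\theta-\theta\|\le2\epsilon_1$, then $\hat\theta$ is stabilizable and $\hat L=L(\hat\theta)$ satisfies
$$\|\hat L\|\le C,\qquad\|\hat L-L_\star\|_F\le C\|\hat\theta-\theta\|_F,\qquad\sum_t\|(A+B\hat L)^t\|\le C .$$

*Proof.* Write $\Delta(L)=(\hat A-A)+(\hat B-B)L$. For small $\epsilon_1$, the matrix $D+\Delta(L_\star)$ contracts the norm $(x'Kx)^{1/2}$ by a factor $(1+\rho)/2$. So $\hat\theta$ is stabilizable, and $\hat K=K(\hat\theta)$ has norm at most $C$. Consequently $\hat L$ and $\hat D=\hat A+\hat B\hat L$ obey bounds like (2). Applying (1) to both plants gives
$$K=Q+\hat L'RL_\star+(A+B\hat L)'KD,\qquad\hat K=Q+\hat L'RL_\star+\hat D'\hat K(\hat A+\hat BL_\star).$$
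Therefore
$$\hat K-K=\hat D'(\hat K-K)D+\hat D'\hat K\Delta(L_\star)+\Delta(\hat L)'KD .$$
Iterating bounds $\hat K-K$ by $C$ times $\hat\theta-\theta$, in both the operator and the Frobenius norm. The formula for the gain gives the same bounds for $\hat L-L_\star$. Decrease $\epsilon_1$ and apply (9). ∎

**One phase.** Suppose that $u=Lx+\sigma v$, with $\sigma\in\{0,1\}$, is applied for $\ell$ steps from a state $x_0$. Assume $\|L\|\le C$ and $\sum_t\|(A+BL)^t\|\le C$. By submultiplicativity, the powers of $A+BL$ decay like $Ce^{-ct}$. Given the past, the whole trajectory is Gaussian with covariance at most $CI$.

A Gaussian vector with mean $\mu$ and covariance $\Sigma$ has norm at most $\|\mu\|+\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\xi\|\Sigma\|}$, except with probability $e^{-\xi}$. So, except with probability $2e^{-\xi}$,
$$\sum\|\zeta(t)\|^2\le C\big(\|x_0\|^2+\ell\|L-L_\star\|_F^2+\sigma\ell p+\xi\big),\qquad\|x_{\rm end}\|^2\le C\big(e^{-c\ell}\|x_0\|^2+p+\xi\big).\tag{11}$$

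**One regression.** Consider the $\ell=\ell_m$ observations in step 2, conditionally on the start of the epoch. Suppose that the means of these $z(t)$ have norm at most $1/\ell$. For a unit vector $\phi$,
$$\operatorname{Var}(\phi'z(t))\ge\|\phi_x+L_0'\phi_u\|^2+\|\phi_u\|^2\ge c .$$

Take a $1/4$-net of the unit sphere on each support of size at most $4s$. These nets have $e^{C\nu}$ points in total. If $\ell\ge C\nu$, the Hanson–Wright inequality and a union bound show that, except with probability $e^{-c\ell}$,
$$c\ell\le\sum_t(\phi'z(t))^2\le C\ell$$
for all unit vectors with at most $4s$ nonzero entries.

For a net point $\phi$ and a row $i$, the sum $\sum_tw_i(t+1)\phi'z(t)$ is a conditionally Gaussian martingale, whose variance process is at most $C\ell$ on this event. Take a union bound over net points and rows, using $\log p\le\nu$. Except with further probability $e^{-\xi}$, these sums are at most $C\sqrt{\ell(\nu+\xi)}$ for all the above unit vectors.

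The error $\phi_i$ of (3) satisfies $\sum_t(\phi_i'z(t))^2\le2\sum_tw_i(t+1)\phi_i'z(t)$. Hence, if $\ell\ge C(\nu+\xi)$, then except with probability $2e^{-\xi}$,
$$\max_i\|\tilde\theta_i-\theta_i\|^2\le C(\nu+\xi)/\ell.\tag{12}$$

Suppose the right side is at most $(\epsilon_1/4d)^2$. Then $\theta^\circ-\theta$ vanishes off the support of $\theta$ and has entries at most $\epsilon_1/(2d)$, so $\|\theta^\circ-\theta\|\le\epsilon_1$. The convex set in step 3 thus contains $\theta$, and
$$\|\hat\theta_m-\theta\|\le2\epsilon_1,\qquad\|\hat\theta_m-\theta\|_F^2\le Cp(\nu+\xi)/\ell_m.\tag{13}$$

**Summation.** Let $M$ be the epoch containing time $n$, with $M=0$ if $n<T$. In epoch $m\le M$, use (11) and (12) with
$$\xi_m=\log(100/\delta)+\min\{m,M-m\}.$$
The total failure probability is at most $6\sum_me^{-\xi_m}\le\delta/4$.

By Theorems 1 and 2, except with probability $\delta/4$, the gain $L_0$ is stabilizing and $\|x(T)\|^2\le pe^{CT}$. Each phase of epoch $m$ lasts at least $\ell_m\ge2^{m/2}e^T$ steps, whereas $\nu+\xi_m\le C(T^2+m)$ and $\log d\le T/C_0$. For large $C_0$, induction over the phases now shows the following. Every phase after the first starts with $\|x_0\|^2\le C(p+\xi_m)$, the conditions for (12) and (13) hold, and Lemma 2 applies. Therefore
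$$\mathcal E_n\le pe^{CT}+Cp\sum_{m\le M}\Big(\ell_m+\frac{n_m(\nu+\xi_m)}{\ell_m}\Big)\le pe^{CT}+Cp\sum_{m\le M}(1+M-m)\sqrt{n_m\nu_\delta}.$$
The last sum is at most $C\sqrt{n_M\nu_\delta}$, and $n_M\le n+n_0$. Lemma 1, with $\delta/4$ in place of $\delta$, gives the regret bound. If $M\ge1$, then $n\le6n_{M-1}$, and (13) for $m=M-1$ gives the identification bound. ∎

### A.5 Proof of Theorem 4

Throughout, $p$ is larger than an absolute constant. We use two published results.

*Kolmogorov–Rogozin inequality* [16]. Let $\mathcal Q(Y;a)$ be the largest probability that $Y$ lies in a closed interval of length $a$. For independent $Y_j$ and $0<a\le b$,
$$\mathcal Q\Big(\sum_jY_j;b\Big)\le C\,\frac ba\Big(\sum_j\big(1-\mathcal Q(Y_j;a)\big)\Big)^{-1/2}.\tag{14}$$

*Regularization of random graphs* [17]. Consider a graph on $N$ vertices with independent edges and largest edge probability $k/N$. With probability at least $1-1/N$, the following holds for every set of at most $10N/k$ vertices. If deleting the edges at these vertices leaves maximal degree $k'$, then the new adjacency matrix is within $C(\sqrt k+\sqrt{k'})$, in operator norm, of the expectation of the original one.

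#### Sparse random matrices

Let $s\ge s_0$, a large absolute constant, and put $k=\lfloor s/100\rfloor$. Let $X$ be a $p\times p$ matrix of independent entries, equal to $1$ and to $-1$ with probability $k/(2p)$ each, and zero otherwise. Call a row or column *short* if it has at most $2k$ nonzero entries.

Let $S(X)$ be the set of indices whose row or column is not short. For a set $S$, let $X^S$ be $X$ with the rows and columns in $S$ set to zero, and put $X^\circ=X^{S(X)}$. Call $X$ *regular* if:

1. $|S(X)|\le e^{-k/4}p$;
2. $\|X^\circ\|\le C_1\sqrt k$;
3. for every set $W$ of at most $p/5$ columns, at most $p/4000$ rows of $X$ have fewer than $k/2$ nonzero entries outside $W$.

**Lemma 3.** For suitable absolute $s_0$ and $C_1$, $X$ is regular with probability at least $1/2$.

*Proof.* The Chernoff bound gives $\mathbb E|S(X)|\le2pe^{-k/3}$, so (1) in the list fails with probability at most $2e^{-k/12}$. Apply the regularization theorem to the two bipartite graphs formed by the positive and the negative entries. Their expectations cancel, so the first property implies the second, except with probability $1/p$. For fixed $W$, each row independently violates the third property with probability at most $e^{-k/20}$. Hence that property fails with probability at most $4^pe^{-kp/80000}$. ∎

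#### The cost of stabilization

**Lemma 4.** For every policy there are an integer $H\in[c\tau,\tau]$ and $\theta\in\Theta(s,s,\kappa_0)$ such that $\mathbb P_\theta(\mathcal W_H\ge cp4^H)\ge0.9$.

*Proof.* In each of the three cases below, $B$ is orthogonal and $\|A\|$ is bounded by an absolute constant. The feedback $-B'A$ shows that $K\preceq I+A'A$, so an absolute $\kappa_0$ suffices.

**Case 1: $s_0\le s\le\log p$.** We may assume that $20$ divides $p$, by leaving up to 19 nodes isolated. Take
$$A=\gamma X^\circ,\qquad B=I,\qquad\gamma=\Gamma/\sqrt k,\qquad H=\big\lfloor c_1\sqrt{k\log p}\big\rfloor .$$
Here $\Gamma$ is a large and $c_1$ a small absolute constant, and $s_0$ is large enough that $\gamma\le4$. Let $\mathcal L=\{\mathcal W_H<p4^H/80\}$. By Lemma 3 it suffices to show that $\mathbb P(\mathcal L,\ X\text{ regular})\to0$ as $p\to\infty$, uniformly in $s$ and in the policy.

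Deleting $S(X)$ makes the rows dependent. To restore independence, fix $S$ with $|S|\le e^{-k/4}p$, and let $\mathbb P_S$ describe the plant $A=\gamma X^S$. We prove
$$\mathbb P_S\big(\mathcal L,\ X\text{ regular},\ S(X)=S\big)\le CH\exp(-cp/k^2).\tag{15}$$
The two plants coincide on $\{S(X)=S\}$. There are at most $\exp(pe^{-k/4}(1+k/4))$ sets $S$, so summing (15) gives the claim when $s_0$ is large.

Work under $\mathbb P_S$. Let $\mathcal F_t$ be generated by the seed and $x(1),\dots,x(t)$. The likelihood is a product over rows. So the rows $X_i$ are independent given $\mathcal F_t$, and the posterior of $X_i$ depends only on $\mathcal F_{t-1}$ and $x_i(t)$. Define the set of predictable nodes by
$$\mathcal N_t=\big\{i:\ \mathcal Q\big(x_i(t+1)\mid\mathcal F_t\,;\,2^t\big)>3/4\big\}.$$
Because of the Gaussian noise, $\mathcal N_0$ is empty.

Split the nodes into 20 fixed groups of size $g=p/20$. Fix $1\le t<H$ and a group $I$. We show that, on the event in (15) and outside an event of probability $C\exp(-cp/k^2)$,
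$$|\mathcal N_{t-1}|\le p/10\quad\Longrightarrow\quad|\mathcal N_t\cap I|\le g/10.\tag{16}$$

Draw a second matrix $Y$ from the posterior given $\mathcal F_t$, conditionally independently of $X$. Let $\Delta_i'$ be row $i$ of $\gamma(X^S-Y^S)$. Call $i\in I$ *tied* if $|\Delta_i'x(t)|\le2^t$.

Let $I_0\subseteq I\setminus S$ consist of the indices for which both $X_i$ and $Y_i$ are short. Let $V$ be the set of columns in which more than $8k$ of the vectors $\Delta_i$, $i\in I_0$, are nonzero. Counting entries gives $|V|\le g/2$. Put
$$W=\mathcal N_{t-1}\cup S\cup I\cup V .$$
Call $i\in I_0$ *fresh* if $\Delta_i$ has at least $k/4$ nonzero entries outside $W$.

*(a) Predictable nodes are often tied.* Adding independent noise does not increase $\mathcal Q$. So for $i\in\mathcal N_t$, some interval of length $2^t$ contains $(Ax(t))_i$ with posterior probability above $3/4$. Thus $i$ is tied with conditional probability at least $9/16$, independently over $i$. If $|\mathcal N_t\cap I|>g/10$, then more than $g/20$ nodes are tied, except with probability $e^{-cp}$.

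*(b) Fresh nodes are rarely tied.* Given $\mathcal F_{t-1}$, the triples $(X_i,Y_i,x_i(t))$ are independent over $i$. Condition also on the triples with $i\in I$. This determines $W$, the fresh nodes, and their vectors $\Delta_i$. Condition finally on $x_j(t)$ for $j\in W$.

The remaining $x_j(t)$ are independent, and $\mathcal Q(x_j(t);2^{t-1})\le3/4$ for each of them. The nonzero entries of $\Delta_i$ have magnitude at least $\gamma$. Apply (14) with $a=\gamma2^{t-1}$ and $b=2^{t+1}$. A fresh node is tied with probability at most $C/(\gamma\sqrt k)=C/\Gamma$, which is at most $1/100$ for large $\Gamma$.

Each remaining $x_j(t)$ affects at most $8k$ fresh nodes. By McDiarmid's inequality, at most $g/50$ nodes are both fresh and tied, except with probability $\exp(-cp/k^2)$.

*(c) At low energy, $X$ and $Y$ share few edges.* Let $\mathcal O$ be the event that, for at least $g/200$ indices $i$, the row $Y_i$ is short and shares at least $k/4$ nonzero positions with $X_i$. For fixed $Y$, the prior probability of $\mathcal O$ is at most
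$$2^p\big(2^{2k}(k/p)^{k/4}\big)^{g/200}\le\exp(-cpk\log p).$$

Compare $\mathbb P_S$ with the law under which the coordinates of $x(1),\dots,x(t)$ are independent $N(0,4^H)$ variables, independent of $X$ and the seed, and $Y$ is drawn from the data by the same rule. Under that law, $Y$ is independent of $X$. On the event $\sum_{j\le t}\|x(j)\|^2\le p4^H$, which contains $\mathcal L$, the likelihood ratio is at most $2^{pH^2}e^p$. Hence, for small $c_1$,
$$\mathbb P_S(\mathcal O\cap\mathcal L)\le2^{pH^2}e^p\exp(-cpk\log p)\le e^{-p}.$$

*(d) Almost all nodes are fresh.* Assume that $X$ is regular, $S(X)=S$, $|\mathcal N_{t-1}|\le p/10$, and $\mathcal O$ fails. Then $|W|\le p/5$. A node $i\in I$ is fresh unless one of the following holds:

- $i\in S$;
- $Y_i$ is not short;
- $X_i$ has fewer than $k/2$ nonzero entries outside $W$;
- $Y_i$ is short and shares at least $k/4$ nonzero positions with $X_i$.

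The first, third and fourth conditions each hold for at most $g/200$ nodes. So does the second, except with probability $e^{-cp}$, because the marginal law of $Y$ is the prior. Thus at most $g/50$ nodes of $I$ are not fresh.

By (b) and (d), at most $g/25$ nodes are tied. Together with (a), this proves (16).

A union bound over groups and times gives $|\mathcal N_{H-1}|\le p/10$. Given $\mathcal F_{H-1}$, each node outside this set independently satisfies $|x_i(H)|>2^{H-2}$ with probability at least $1/4$. At least $p/5$ nodes do so, except with probability $e^{-cp}$. Then $\|x(H)\|^2\ge p4^H/80$, which excludes $\mathcal L$. This proves (15).

**Case 2: $s<s_0$.** Take $A=2I$, and let $B$ be the matrix of a uniform random permutation $\pi$, so that input $j$ drives node $\pi(j)$. Put $H=\lfloor\sqrt{(\log p)/6}\rfloor$. Switch the policy to zero inputs if its input energy is about to exceed $p4^H$. It suffices to show that the modified policy has $\|x(H)\|^2\ge p4^H/2000$ with probability tending to one.

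Consider first a rounded plant. It rounds input coordinates of magnitude at most $4^H$ to the grid $2^{-H}\mathbb Z$, and leaves the others unchanged. Write $\bar u(t)$ for the rounded input. Then
$$x(H)=2^{H-1}(y+Bf),\qquad y=\sum_{t<H}2^{-t}w(t+1),\qquad f=\sum_{t<H}2^{-t}\bar u(t).$$
Except with probability $e^{-cp}$, each sign occurs at least $0.4p$ times in $y$, and at most $p/10$ coordinates of $y$ are smaller than $0.1$ in magnitude. Fix such a noise sequence, and fix the seed. The vector $\sigma_j=\operatorname{sign}y_{\pi(j)}$ is a uniform rearrangement of these signs.

Let $\mathcal P_t$ partition the inputs according to their rounded histories up to time $t$, with every input that has exceeded $4^H$ placed in its own cell. There are at most $p4^{-H}$ such exceptional cells, and at most $e^{3H^2}\le\sqrt p$ others. The images under $\pi$ of the cells of $\mathcal P_0,\dots,\mathcal P_t$ determine the states up to time $t+1$, and hence $\mathcal P_{t+1}$.

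Given $\sigma$ and these images, $\pi$ is uniform among the bijections that respect the images and the signs. So the law of the images of the cells of $\mathcal P_{t+1}$ depends on $\sigma$ only through the number of positive signs in each cell. The whole interaction can therefore be generated from randomness independent of $\sigma$, consulting $\sigma$ only for these counts. Once that randomness is fixed, $f$ takes at most
$$\big((p+1)^{\sqrt p}\,2^{p4^{-H}}\big)^H=e^{o(p)}$$
values.

For each fixed $f$, Hoeffding's inequality for sampling without replacement shows that $\sigma_jf_j\ge0$ for at least $0.3p$ indices, except with probability $e^{-cp}$. By a union bound, the same holds for the actual $f$. Then at least $0.2p$ coordinates of $y+Bf$ have magnitude at least $0.1$. So in the rounded plant, $\|x(H)\|^2<p4^H/2000$ has probability at most $e^{-cp}$.

The relative entropy of the true experiment with respect to the rounded one is at most $pH4^{-H}$. By data processing, the same event has true probability at most $(pH4^{-H}+\log2)/(cp)$, which tends to zero.

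**Case 3: $s>\log p$.** Here we apply the Gaussian argument of Chen and Hazan [9] to blocks. Take $B=I$ and $H=\lfloor s/2\rfloor$. Let $A$ have $\lfloor p/s\rfloor$ diagonal blocks of size $s$, with independent $N(0,\Gamma^2/s)$ entries, and zeros elsewhere. Then $\|A\|\le5\Gamma$, except with probability $pe^{-4s}$.

Fix a block. Let $y(t)$ be its state, and $y^\perp(t)$ the component orthogonal to its earlier states. Condition on the seed, the other blocks, the noise up to time $t$, and the products of this block with its earlier states. The block is still Gaussian on their orthogonal complement. Hence $y(t+1)$ is Gaussian with covariance $(1+\Gamma^2\|y^\perp(t)\|^2/s)I$.

For $t<H$, the vector $y^\perp(t+1)$ is its projection on a known subspace of dimension at least $s/2$. By Anderson's inequality and the lower tail of the chi-square law, there is an absolute $c_2>0$ such that
$$\|y^\perp(t+1)\|^2\ge c_2\big(s+\Gamma^2\|y^\perp(t)\|^2\big),$$
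except with probability $e^{-3s}$. Take $\Gamma^2=4/c_2$. There are at most $p<e^s$ pairs of a block and a time. So $\|x(H)\|^2\ge c_2p4^H/8$ with probability tending to one.

In each case, averaging over the prior gives a fixed plant in the class with the stated property. ∎

#### The cost of learning the optimal gain

**Lemma 5.** If $n\ge C\nu$, then for every policy there is $\theta\in\Theta(s,s,\kappa_0)$ with $\mathbb P_\theta(\mathcal E_n\ge cp\sqrt{n\nu})\ge0.9$.

*Proof.* There is a family $\mathcal X$ of at least $e^{cp\nu}$ matrices with entries in $\{0,\pm1\}$, with at most $s$ nonzero entries per row and column, such that
$$\|X\|\le C\sqrt s,\qquad\|X-Y\|_F^2\ge cps\quad(X\ne Y).$$
For $s<s_0$, take a maximal set of permutation matrices that pairwise agree in fewer than $p/2$ rows. It has at least $\lceil p/2\rceil!$ elements.

For $s\ge s_0$, take a maximal set of matrices $X^\circ$, with $X$ regular, at squared distances above $pk/8$. Each has between $pk/4$ and $2pk$ nonzero entries. If $X^\circ$ is within that distance of a fixed member, then $X$ is nonzero on at least $pk/8$ positions of that member's support. This has probability at most $(16ek/p)^{pk/8}\le e^{-cp\nu}$, and Lemma 3 gives the required size.

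As in the scalar construction of [18], we use weak actuators. For a small absolute $\epsilon$, put
$$A=\tfrac12I,\qquad B=B_X=\beta X/\sqrt s,\qquad\beta^4=\epsilon\nu/n,\qquad U=n\beta^2p=p\sqrt{\epsilon n\nu}.$$
Here $K\preceq\frac43I$, and the Riccati equation gives $\|K-\frac43I\|\le\|B\|^2\le C\beta^2$. Consequently $F=L_\star+\frac23B'$ satisfies $\|F\|_F^2\le C\beta^6p$, and $\|L_\star\|_F^2\le C\beta^2p$.

With probability at least $0.95$, the following hold, with sums over $t<n$:
$$\sum\|L_\star x^\star\|^2\le CU,\qquad\sum\|Fx^\star\|^2\le C\epsilon U,\qquad\sum\|(B_Y-B_X)'x\|^2\ge cU\quad\text{for all }Y\ne X.\tag{17}$$
The first two follow from Markov's inequality. For the third, a unit vector $\phi$ satisfies $\mathbb E[e^{-(\phi'x(t))^2}\mid\text{past}]\le3^{-1/2}$ for $t\ge1$. So $\sum(\phi'x)^2\ge n/4$, except with probability $2e^{-n/4}$. Take a union bound over the at most $e^{4\nu}$ possible columns of $Y-X$.

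Suppose that $\mathbb P_X(\mathcal E_n\le\epsilon U)>0.1$ for every $X$. With probability at least $0.05$, this event and (17) both hold. By (7) we then have
$$\sum\|u\|^2\le C_2U,\qquad\sum\big\|u+\tfrac23B_X'x\big\|^2=\sum\|\zeta+Fx\|^2\le C\epsilon U,$$
with constants independent of $\epsilon$. For small $\epsilon$, the minimizer of $\sum\|u+\frac23B_Y'x\|^2$ over $Y\in\mathcal X$ is therefore $X$.

Switch the policy to zero inputs if its input energy is about to exceed $C_2U$. This does not affect the event just described. The relative entropy of the modified experiment with respect to the plant $B=0$ is at most $\|B\|^2C_2U/2\le C\epsilon p\nu$. By Fano's inequality, the average probability of recovering $X$ is at most $(C\epsilon p\nu+\log2)/(cp\nu)<0.05$. This is a contradiction. ∎

#### Conclusion

Take the plant of Lemma 4. With probability at least $0.99$, the energy of $x^\star,u^\star$ up to time $H$ is at most $CpH$. Since $n\ge H$, (7) gives $\mathcal E_n\ge cp4^H$ with probability at least $0.89$. Lemma 1, with $\delta=0.01$, then gives $\mathcal R_n\ge cpe^{c\tau}$ with probability at least $3/4$. The additive term $Cp$ is absorbed because $\tau\ge\sqrt{\log p}$ is large.

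If $n\ge C\nu$, Lemmas 5 and 1 likewise give a plant with $\mathcal R_n\ge cp\sqrt{n\nu}$ with probability at least $3/4$. Choose the plant corresponding to the larger bound. If $n<C\nu$, then $\sqrt{n\nu}\le C\tau^2\le Ce^{c\tau}$, and the first plant suffices. ∎

## References

[1] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Input perturbations for adaptive control and learning. *Automatica* 117, 2020. arXiv:1811.04258.

[2] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

[3] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[4] M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[5] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

[6] M. Ibrahimi, A. Javanmard, B. Van Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. *NeurIPS*, 2012.

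[7] S. Fattahi, N. Matni, S. Sojoudi. Efficient learning of distributed linear-quadratic control policies. *SIAM J. Control Optim.* 58, 2020.

[8] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Finite time adaptive stabilization of linear systems. *IEEE Trans. Automat. Control* 64, 2019.

[9] X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

[10] Y. Hu, A. Wierman, G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. *NeurIPS*, 2022.

[11] J. Yu, D. Ho, A. Wierman. Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.* 7, 2023.

[12] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. On adaptive linear-quadratic regulators. *Automatica* 117, 2020. arXiv:1806.10749.

[13] S. Aeron, V. Saligrama, M. Zhao. Information theoretic bounds for compressed sensing. *IEEE Trans. Inform. Theory* 56, 2010.

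[14] K. Furuta, M. Wongsaisuwan. Discrete-time LQG dynamic controller design using plant Markov parameters. *Automatica* 31, 1995.

[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[16] C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

[17] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms* 51, 2017.

[18] A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.
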